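# Deep Convolutional Neural Networks with Zero-Padding: Depth, Filter Length and the Size of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-channel deep convolutional neural networks with zero-padding (eDCNNs) can represent every deep fully connected network (DFCN), but the known constructions can inflate the product of the layer norms exponentially. This paper determines when such inflation is necessary. In the spectral norm it can be avoided: with five-tap filters, every DFCN of width $N$ and depth $J$ is exactly an eDCNN of depth $O(JN^2/\varepsilon)$ whose norm product is larger by a factor of at most $C(1+\varepsilon)^J$. In the $\ell^1$ norm it cannot: approximating a simple shallow net on $d$ inputs requires a norm product $e^{\Theta(d)}$, however large the depth and whatever the biases and the location-based pooling. Finally, for filter length $s$, long-range interaction with a bounded spectral norm product becomes possible exactly at depth of order $d^{s/(s-1)}$.

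**Index Terms.** Deep learning, deep convolutional neural network, zero-padding, spectral norm, lower bounds

## 1 Introduction

A basic task of deep learning theory is to explain what a network gains or loses when its weight matrices are given a structure. For one-channel convolution with zero-padding, the answer so far has been that nothing is lost. These networks, called eDCNNs in [1], are universal [2]. With pooling, they represent any DFCN using a comparable number of parameters [1], [3] and attain nearly optimal approximation and learning rates [4].

These comparisons count parameters. Many generalization bounds depend instead on the product of the layer norms [5], [6], [7], which is also the standard certificate for the Lipschitz constant. Here the theory has a gap. The constructions in [1]–[4] write a weight matrix as one long filter and factor it into short ones, and the norms of the factors can have an exponentially large product.

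Zhou and Shi [8] identify the lack of a polynomial bound on the product of the $\ell^1$ norms as an obstacle to sharp entropy estimates for one-channel networks. The constructions with controlled weights in [7], [9] use several channels. Dai and Heckel [10] show that gradient descent can be exponentially slow on linear one-channel networks. To our knowledge, it has remained open whether the exponential inflation comes from the proofs or from the architecture. We consider three problems:

$\diamond$ (P1): Can an eDCNN represent every DFCN without inflating its norm?

$\diamond$ (P2): How do depth and filter length determine the norm that is needed?

$\diamond$ (P3): When is an eDCNN essentially worse than a DFCN?

The main contributions are as follows.

- **Representation.** For (P1), the answer in the spectral norm is yes, up to an absolute constant, for every filter length $s\ge2$. For fixed $s\ge4$, a square layer is simulated at the optimal order of depth. No pooling is needed.
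- **Depth and filter length.** For (P2), an eDCNN of depth $L\ge d$ that couples distant parts of its input in many directions has spectral norm product at least $c\exp(cd^s/L^{s-1})$. The resulting critical depth $d^{s/(s-1)}$ is attained for every $s\ge2$.
- **Separation.** For (P3), the $\ell^1$ norm product of such an eDCNN is exponential in $d$ at every depth. This gives an exponential separation from shallow nets, with a matching upper bound.

Section 2 introduces the networks and their norms. Sections 3, 4 and 5 treat (P1), (P2) and (P3), and Section 6 concludes. All proofs are in the Appendix.

## 2 Deep Convolutional Neural Networks and Their Norms

Let $\sigma(t)=\max\{t,0\}$ and $\mathbb I^d=[-1,1]^d$. A DFCN of depth $J$ computes $a\cdot h^J$, where $h^0=x\in\mathbb R^d$ and $h^j=\sigma(W^jh^{j-1}+\theta^j)$. Its width is the largest dimension of $h^0,\dots,h^J$. Its norm products are
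$$\kappa_2=\|a\|_2\prod_{j=1}^J\|W^j\|_{2\to2},\qquad \kappa_1=\|a\|_1\prod_{j=1}^J\|W^j\|_{\infty\to\infty}.$$

A filter of length $s$ is a real sequence $w$ supported on $\{0,\dots,s\}$, so it has $s+1$ taps. For $v\in\mathbb R^{d'}$, the zero-padded convolution is $(w*v)_j=\sum_kw_{j-k}v_k$ for $1\le j\le d'+s$. As in [1], an eDCNN of depth $L$ is
$$F(x)=a\cdot v^L,\qquad v^0=x,\qquad v^\ell=\sigma(w^\ell*v^{\ell-1}+b^\ell),$$
with filters $w^\ell$ of length $s$ and arbitrary bias vectors $b^\ell$. An eDCNN *with pooling* may also apply location-based pooling $v\mapsto(v_{ku+j})_k$, with any stride $u$ and offset $j$, between any two layers.

Write $\widetilde w(z)=\sum_kw_kz^k$ and $\|w\|_{\rm op}=\max_{|z|=1}|\widetilde w(z)|$. Convolution by $w$ has norm $\|w\|_{\rm op}$ on $\ell^2(\mathbb Z)$ and norm $\|w\|_1$ on $\ell^\infty(\mathbb Z)$. For an eDCNN we therefore set
$$\kappa_2=\|a\|_2\prod_{\ell=1}^L\|w^\ell\|_{\rm op},\qquad \kappa_1=\|a\|_1\prod_{\ell=1}^L\|w^\ell\|_1 .$$
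The Euclidean Lipschitz constant of $F$ is at most $\kappa_2$, and $\kappa_2\le\kappa_1$. The following elementary lemma shows that convolutional factorization cannot control either product.

**Lemma 1.** *If $\widetilde u(z)=1-z^n$ and $u=w^L*\dots*w^1$ with filters of length $s$, then $\prod_\ell\|w^\ell\|_{\rm op}\ge2^{n/(2s)}$.*

## 3 The Power of Non-Commuting Layers

Convolutions commute, and [1] presents this as an advantage of eDCNNs. Our construction relies on the fact that they stop commuting once the ReLU switches some neurons off.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $s\ge2$ and $0<\varepsilon\le1$, and let $G$ be a DFCN of width $N$ and depth $J$. Then there is an eDCNN $F$ without pooling such that $F=G$ on $\mathbb I^d$ and*
$$\kappa_2(F)\le C(1+\varepsilon)^J\kappa_2(G).$$
*Its depth is at most $CJN^2/\varepsilon$ if $s\ge4$, and at most $CJ(N/\varepsilon)^{10}$ if $s\in\{2,3\}$.*

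Every filter in the proof is a shifted identity plus a skew-symmetric perturbation of size $t$. It moves information at rate $t$, while its spectral norm is only $1+O(t^2)$. Inactive neurons confine this motion to small groups of sites, where it produces plane rotations with individually chosen angles.

Skew-symmetric filters are used in [11] to build orthogonal convolutions. The idea that projections turn commuting generators into non-commuting ones comes from quantum control [12].

For fixed $s\ge4$, fixed $\varepsilon$ and layers of equal width, the depth in Theorem 1 has the same order as in [1, Theorem 2], where the norms are not controlled. For a single layer this order is optimal.

**Proposition 1.** *If eDCNNs of depth at most $L$, with pooling allowed, represent on $\mathbb I^N$ all shallow nets with $N$ hidden neurons, then $(s+1)L\ge N(N-1)$.*

Let $\mathcal F(M)$ be the set of functions on $\mathbb I^d$ computed by DFCNs of any size with $\kappa_2\le M$. Let $\mathcal C_s(M)$ be the corresponding set for eDCNNs. Every eDCNN is a DFCN, so taking $\varepsilon=1/J$ in Theorem 1 gives the following.

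**Corollary 1.** *There is an absolute constant $C$ such that, for all $d$, all $M>0$ and all $s\ge2$,*
$$\mathcal C_s(M)\subseteq\mathcal F(M)\subseteq\mathcal C_s(CM).$$

Every approximation bound for DFCNs stated in terms of the spectral norm product therefore holds for one-channel networks as well.

## 4 The Importance of Depth and Filter Length

We now ask what it costs to relate distant parts of the input. Let $3\mid d$, and split the input into three consecutive blocks $(x,z,y)$ of length $d/3$.

**Definition 1.** *Let $0<\alpha<1$. A function $F$ on $\mathbb R^d$ is $\alpha$-nonlocal if there are $k\ge\alpha d$, $\rho>0$ and a 1-Lipschitz map $\xi$ from $\mathbb B=\{u\in\mathbb R^k:\|u\|_2\le\rho\}$ to $\mathbb R^{d/3}$, with $\xi(0)=0$, such that the following holds. Whenever $u,u'\in\mathbb B$ and $\|u-u'\|_2\ge\rho/4$, there is $y$ with $\|y\|_2\le\rho$ and*
$$|F(\xi(u),0,y)-F(\xi(u'),0,y)|\ge\alpha\rho .$$

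In words, the last block can probe the first block in a number of directions proportional to $d$. This is a common property of shallow nets.

**Lemma 2.** *Let $F(x,z,y)=n^{-1/2}\sum_{j=1}^n\sigma\big((Ax+Dz+By)_j\big)$ with $n\ge\beta d$. If $AA^T\succeq\beta^2I$ and $BB^T\succeq\beta^2I$, then $F$ is $\alpha$-nonlocal for some $\alpha$ depending only on $\beta$.*

For instance, the hypothesis holds with high probability for $d/6$ neurons with independent $\mathcal N(0,1/d)$ weights.

**Theorem 2.** *For $s\ge1$ and $0<\alpha<1$ there is $c=c(s,\alpha)>0$ with the following property. Let $L\ge d$, and let $F$ be an $\alpha$-nonlocal eDCNN of depth at most $L$, with or without pooling. Then*
$$\kappa_1(F)\ge c\,e^{cd},\qquad \kappa_2(F)\ge c\exp\Big(c\,\frac{d^s}{L^{s-1}}\Big).$$
*The same bounds hold if every neuron has its own 1-Lipschitz activation function.*

The reason is that a one-channel filter can move neighboring values relative to each other only by contracting volume. Much of the volume of the first block is therefore lost before it meets the last block, and only large weights can recover it. The proof combines this contraction with a two-party argument in the spirit of Abelson [13].

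By Theorem 2, a bounded $\kappa_2$ requires depth of order at least $d^{s/(s-1)}$. This exponent is exact.

**Proposition 2.** *There is an absolute constant $\alpha>0$ with the following property. For $s\ge2$, all sufficiently large $d$ divisible by $3$, and all $L\ge200\,d^{s/(s-1)}$, some eDCNN of depth $L$ without pooling is $\alpha$-nonlocal and has $\kappa_2\le2$.*

The filters that attain the exponent are Huffman's impulse-equivalent sequences [14].

## 5 Performance of eDCNNs in Feature Extraction

Let $6\mid d$, and consider the feature that compares a signal with a distant translate of itself:
$$f_d(x)=\sqrt{6/d}\,\sum_{i=1}^{d/6}\sigma\big(x_{2i}-x_{2i+2d/3}\big).$$
It is a shallow net with $\kappa_2=\sqrt2$ and $\kappa_1=2\sqrt{d/6}$. Its range on $\mathbb I^d$ is $[0,2\sqrt{d/6}]$, so an error of $c_0\sqrt d$ is a constant relative error.

**Theorem 3.** *There are absolute constants $c_0,C>0$ with the following property. For $p\in\{1,2\}$, let $K_p(L)$ be the infimum of $\kappa_p(F)$ over eDCNNs $F$ of depth at most $L$, with pooling allowed, that satisfy $\|F-f_d\|_{C(\mathbb I^d)}\le c_0\sqrt d$. For $s\ge2$ there is $c=c(s)>0$ such that, for all $L\ge2d$,*
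$$c\,e^{cd}\le K_1(L)\le e^{Cd},\qquad c\exp\Big(c\,\frac{d^s}{L^{s-1}}\Big)\le K_2(L)\le2\exp\Big(C\,\frac{d^2}{L}\Big).$$
*The lower bounds also hold for $s=1$.*

Theorem 3 has three consequences.

First, the conclusion of [1] that eDCNNs approximate at least as well as shallow nets fails exponentially under an $\ell^1$ constraint. Extra depth, other biases and location-based pooling cannot repair it. The cause is the single channel: two channels compute $f_d$ with $\ell^1$ norm product $O(\sqrt d)$ by shifting one copy of the input past the other.

Second, the bounds match for three-tap filters, where
$$\log K_2(L)=\Theta(d^2/L)+O(1).$$

Third, Corollary 1 is false for two-tap filters, so the condition $s\ge2$ is necessary.

## 6 Conclusion

The cost of one-channel convolution depends on how the weights are measured. In the spectral norm, eDCNNs and DFCNs compute the same functions up to an absolute factor in the norm, and the filter length fixes the depth at which long-range interaction becomes cheap. In the $\ell^1$ norm they are exponentially far apart at every depth.

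Some questions remain open. Theorem 1 uses bias vectors that vary with position, so it does not preserve the total parameter count and does not cover the shared scalar biases also studied in [1]. Its depth bound for $s\in\{2,3\}$ is not optimized, and the bounds on $K_2$ do not match for $s\ge3$. The lower bounds concern uniform approximation in growing dimension. They do not address mean-square error or rates in a fixed dimension.

## References

[1] Z. Han, B. Liu, S.-B. Lin and D.-X. Zhou, "Deep convolutional neural networks with zero-padding: Feature extraction and learning," arXiv:2307.16203, 2023.

[2] D.-X. Zhou, "Universality of deep convolutional neural networks," *Appl. Comput. Harmon. Anal.*, vol. 48, 2020.

[3] D.-X. Zhou, "Theory of deep convolutional neural networks: Downsampling," *Neural Networks*, vol. 124, 2020.

[4] S.-B. Lin, "Optimal approximation and learning rates for deep convolutional neural networks," arXiv:2308.03259, 2023.

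[5] P. L. Bartlett, D. J. Foster and M. Telgarsky, "Spectrally-normalized margin bounds for neural networks," *NeurIPS*, 2017.

[6] N. Golowich, A. Rakhlin and O. Shamir, "Size-independent sample complexity of neural networks," *COLT*, 2018.

[7] Y. Yang, H. Feng and D.-X. Zhou, "On the rates of convergence for learning with convolutional neural networks," arXiv:2403.16459, 2024.

[8] H. Zhou and L. Shi, "Simultaneous CNN approximation on manifolds with applications to boundary value problems," arXiv:2605.04126, 2026.

[9] K. Oono and T. Suzuki, "Approximation and non-parametric estimation of ResNet-type convolutional neural networks," *ICML*, 2019.

[10] Z. Dai and R. Heckel, "Channel normalization in convolutional neural network avoids vanishing gradients," arXiv:1907.09539, 2019.

[11] S. Singla and S. Feizi, "Skew orthogonal convolutions," *ICML*, 2021.

[12] D. Burgarth et al., "Exponential rise of dynamical complexity in quantum computing through projections," *Nat. Commun.*, vol. 5, 2014.

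[13] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[14] D. A. Huffman, "The generation of impulse-equivalent pulse trains," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[15] A. Chan, G. Coutinho, C. Tamon, L. Vinet and H. Zhan, "Quantum fractional revival on graphs," *Discrete Appl. Math.*, vol. 269, 2019.

[16] A. H. Sameh and D. J. Kuck, "On stable parallel linear system solvers," *J. ACM*, vol. 25, 1978.

[17] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[18] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR-Izv.*, vol. 11, 1977.

[19] J. Bourgain and L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.*, vol. 57, 1987.

[20] D. E. Knuth, *The Art of Computer Programming*, vol. 3, 2nd ed. Addison-Wesley, 1998, §5.3.4.

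## Appendix: Proofs

Unmarked norms are Euclidean or spectral. The constants $c,C>0$ may change from line to line.

**Proof of Lemma 1.** At least $n/s$ of the polynomials $\widetilde w^\ell$ are nonconstant. Each of these has all its roots on the unit circle, so its constant and leading coefficients have the same modulus. Hence $\|w^\ell\|_{\rm op}\ge\|w^\ell\|_2\ge\sqrt2\,|w^\ell_0|$. The claim follows from $\prod_\ell w_0^\ell=1$. $\square$

To prove Theorem 1 we need three lemmas. We regard vectors as sequences on $\mathbb Z$, with the input on the sites $1,\dots,d$. The first lemma uses biases in the manner of [2].

**Lemma 3.** *Consider a finite sequence of maps, the $\ell$-th of which is*
$$v\mapsto\mathbf 1_\Lambda\,(w*v)\qquad\text{or}\qquad v\mapsto\mathbf 1_\Lambda\,\sigma(w*v+\theta),$$
*where $w$ is supported on $[-\lfloor s/2\rfloor,\lfloor s/2\rfloor]$ and $\Lambda\subseteq[1-\ell,d+\ell]$. Suppose $s\ge2$ and the last map is of the second kind. On any compact set of inputs, an eDCNN computes the composition with one layer per map, using translates of the same filters.*

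*Proof.* Shift each filter by $\lfloor s/2\rfloor$, and assign the $j$-th neuron of layer $\ell$ to the site $j-\ell\lfloor s/2\rfloor$. Layer $\ell$ then covers $[1-\ell,d+\ell]$.

Let $R$ bound all entries of all the vectors $w*v$ that occur. After a map of the first kind, the layer stores the result plus the offset $R\mathbf 1_\Lambda$. Each bias vector first cancels the convolution of the previous offset. It then adds $-R$ outside $\Lambda$, and adds $R$ or $\theta$ on $\Lambda$, according to the kind of map. $\square$

Define
$$(H_1v)_j=v_{j-1}-v_{j+1},\qquad (H_2v)_j=v_{j-2}-v_{j+2}.$$
A *step* is a map $v\mapsto\mathbf 1_\Lambda(v+tHv)$ with $H\in\{H_1,H_2\}$, where $H_2$ is allowed only if $s\ge4$. The sites in $\Lambda$ are *open* and the others are *closed*. The *cost* of the step is $t^2$. Its filter has spectral norm
$$\sqrt{1+4t^2}\le e^{2t^2}.\tag{1}$$

We store $m$ values, called *signals*, on the sites $3,6,\dots,3m$, which stay open. If all other sites hold zero, a step leaves the signals unchanged. A *round* applies plane rotations, with arbitrary angles, to disjoint pairs of consecutive signals.

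**Lemma 4.** *There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0/m$, every round is computed exactly by steps of total cost $O(\delta)$. The number of steps is $O(\delta^{-1})$ if $s\ge4$, and $O(\delta^{-9})$ if $s\ge2$.*

*Proof.* Let a pair of the round occupy the sites $3i$ and $3i+3$, with values $(p,q)$. We open auxiliary sites only as stated below. The pairs are disjoint, so operations on different pairs do not interact. A pair sits out an operation by keeping its auxiliary sites closed.

*Exact scalings.* Apply an $H_1$-step with parameter $t$ and open $3i+1$. Then apply an $H_1$-step with parameter $t'$ and close it. This multiplies $p$ by $1-tt'$. Thus any chosen set of signals can be multiplied by $e^\lambda$, for $|\lambda|\le1$, in two steps of cost $O(|\lambda|)$.

Assume first that $s\ge4$.

*Exact shears.* If the second step above uses $H_2$ instead, the result is $(p,q+tt'p)$. Using $H_2$ first and $H_1$ second gives $(p+tt'q,q)$. So a shear with parameter $\lambda$, applied to any chosen pairs of the round, takes two steps and costs $2|\lambda|$.

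*Approximate rotations.* On the three sites $3i,3i+1,3i+3$, the operator $H_1$ generates the rotations $R_1(t)$ of the first two sites, and $H_2$ generates the rotations $R_2(t)$ of the last two. Let $R(\theta)$ denote the rotation of the two outer sites.

The map $(t_1,t_2,\theta)\mapsto R_1(t_1)R_2(t_2)R(\theta)$ is a chart of $SO(3)$ near the identity. In this chart the commutator $R_1(t)R_2(t)R_1(-t)R_2(-t)$ has coordinates
$$\big(O(t^3),\ O(t^3),\ \pm t^2+O(t^3)\big).$$
By continuity, and by taking inverses, every $R(\theta)$ with $|\theta|$ small is a product of six rotations $R_1,R_2$ with angles $O(|\theta|^{1/2})$. Subdividing $\theta$ extends this to $|\theta|\le2\pi$, with $O(1)$ factors.

Expand each required angle in binary, as a fraction of $2\pi$. For $\nu=1,\dots,\lceil\log_2(1/\delta)\rceil$, run the product for $R(2\pi2^{-\nu})$. During this run, open the site $3i+1$ only in the pairs whose $\nu$-th digit is $1$, and close it at the end, when it holds zero. The absolute values of all the angles used sum to $O(\sum_\nu2^{-\nu/2})=O(1)$.

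Now replace each factor $R_1(\tau)$ or $R_2(\tau)$ by $\lceil|\tau|/\delta\rceil$ equal steps. There are $O(\delta^{-1})$ steps in all, and $\sum t^2=O(\delta)$. Each step differs from the corresponding rotation by $O(t^2)$, and closing sites is a contraction. Each pair therefore undergoes a linear map within $O(\delta)$ of its required rotation.

*Correction.* It remains to apply to each pair its own matrix $I+O(\delta)$. Such a matrix is a product of two shears and two scalings with parameters $O(\delta)$. We treat each of the four factors as follows.

Sort the positive parameters as $0=\lambda_0\le\lambda_1\le\lambda_2\le\cdots$. For each $\nu\ge1$, apply the operation with parameter $\lambda_\nu-\lambda_{\nu-1}$ to all pairs of rank at least $\nu$. Treat the negative parameters in the same way. This takes $O(m)$ steps, and the costs telescope to $O(\delta)$. The case $s\ge4$ is proved.

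For $s\ge2$ we use only $H_1$.

*Exact shears.* Apply three steps with parameters $t,t',t'$. The open auxiliary site is $3i+1$ in the first and $3i+2$ in the second, and there is none in the third. The result is
$$\big((1-tt')p,\ (1-t'^2)q+tt'^2p\big).$$
After two scalings, this gives any small shear $\lambda$ at cost $O(|\lambda|^{2/3})$. The mirror image gives the other shear.

*Approximate rotations.* We use fractional revival on the path with four vertices [15]. Open $3i,\dots,3i+3$, with basis $e_1,\dots,e_4$, and let $H$ be the compression of $H_1$ to these sites. Define
$$Ke_1=e_4,\qquad Ke_2=-e_3,\qquad Ke_3=e_2,\qquad Ke_4=-e_1 .$$
Direct computation gives $KH=HK$ and $(H+K/2)^2=-\frac54I$. For $\tau=4\pi/\sqrt5$ it follows that $e^{\tau H}=e^{-\tau K/2}$, which rotates the plane of the two outer sites by $-2\pi/\sqrt5$.

Put $\delta'=\delta^3$. Since $1/\sqrt5$ is badly approximable, its first $O(1/\delta')$ multiples are $\delta'$-dense modulo $1$. Keep the inner sites of each pair open for a suitable number of periods $\tau$, and use steps of size about $\delta'^2$. This takes $O(\delta'^{-3})$ steps, and both the cost and the error are $O(\delta')$. Correcting the pairs one at a time takes $O(m)$ further steps, of total cost $O(m\delta'^{2/3})=O(\delta)$. $\square$

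The input arrives on adjacent sites, where no site can be closed without losing a coordinate. The next lemma spreads it out first.

**Lemma 5.** *There are $O(d^2)$ steps using $H_1$, of total cost $O(1)$, that map $x\in\mathbb R^d$ to a vector $Px$ stored on $O(d)$ consecutive multiples of $3$ in $[-Cd,Cd]$. The map $P$ is linear, and $\|Px\|\ge c\|x\|$ with $c$ absolute.*

*Proof.* Let $T$ be a positive multiple of $7$, and put $\psi=e^{TH_1}x$, so that $\|\psi\|=\|x\|$. Let $(Xv)_j=jv_j$ and $(Vv)_j=v_{j-1}+v_{j+1}$. Then $XH_1-H_1X=V$, and $V$ commutes with $H_1$. Hence $X\psi-TV\psi=e^{TH_1}Xx$. The sequence
$$r_j=\psi_{j-1}+\psi_{j+1}-(j/T)\psi_j$$
therefore satisfies $\|r\|\le(d/T)\|x\|$.

Suppose that $\phi_{j-1}+\phi_{j+1}=\lambda\phi_j$ for $1\le j\le6$, and that $\phi_0=\phi_3=\phi_7=0$. We have $\phi_3=(\lambda^2-1)\phi_1$, and if $\lambda=\pm1$ then $\phi_7=\phi_1$. So $\phi=0$. By compactness, for all $|\lambda|\le3$ and all $\phi\in\mathbb R^8$,
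$$\|\phi\|^2\le C\Big(\phi_0^2+\phi_3^2+\phi_7^2+\sum_{j=1}^6(\phi_{j-1}+\phi_{j+1}-\lambda\phi_j)^2\Big).$$

Let $\Sigma=\{j:|j|\le3T,\ j\equiv0\text{ or }3\pmod 7\}$. Apply the inequality on each block $[7\nu,7\nu+7]\subseteq[-3T,3T]$, with $\lambda=7\nu/T$. Summing gives
$$\|\psi\mathbf 1_{|j|\le3T}\|\le C\big(\|\psi\mathbf 1_\Sigma\|+\|r\|+\|x\|/T\big).$$
For $|j|>3T$ we have $3|\psi_j|\le|\psi_{j-1}|+|\psi_{j+1}|+|r_j|$, so
$$\|\psi\mathbf 1_{|j|>3T}\|\le2\|\psi\mathbf 1_{|j|\le3T}\|+\|r\|.$$
Taking $T$ to be a large constant multiple of $d$ gives $\|\psi\mathbf 1_\Sigma\|\ge c\|x\|$.

For $n\ge T^2$ we have $\|(I+TH_1/n)^n-e^{TH_1}\|=O(T^2/n)$. So $n=CT^2$ steps, of cost $O(1)$, give the same bound with a smaller $c$. All available sites are open in these steps except in the last one, where only $\Sigma$ is open.

The gaps in $\Sigma$ are $3$ and $4$. To make them all equal to $3$, repeatedly move one site to the left every value that has not reached its destination. The gaps stay at least $3$ throughout. For one move, open the left neighbors of the moving values and apply $2d$ steps with $2d\arctan t=\pi/2$. This is an exact quarter turn multiplied by a factor of at least $1$, and it costs $O(1/d)$. Only $O(d)$ moves are needed, and they preserve the lower bound. $\square$

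**Proof of Theorem 1.** We may assume that no $W^j$ vanishes, since otherwise $G$ is constant and one layer with the zero filter suffices. Begin with $O(N)$ identity layers to make enough sites available, and apply Lemma 5.

Let $P^+$ be the pseudoinverse of $P$, so that $P^+P=I$ and $\|P^+\|\le C$. Replace $W^1$ by $W^1P^+$. By the homogeneity of $\sigma$, we may rescale so that every weight matrix has norm $1$ and the output vector has norm at most $C\kappa_2(G)$. Pad the matrices with zeros to a common size $n\times n$, where $n=O(N)$.

Each such matrix $W$ is the upper left block of the orthogonal matrix
$$\begin{pmatrix}W&(I-WW^T)^{1/2}\\(I-W^TW)^{1/2}&-W^T\end{pmatrix}.$$
After changing the sign of the last row if necessary, this matrix lies in $SO(m)$ with $m=2n$.

Every matrix in $SO(m)$ is a product of at most $2m$ rounds [16]. Indeed, in round $m-i+2j-1$, eliminate the entry $(i,j)$ with $i>j$ by rotating rows $i-1$ and $i$, leaving the entry above it nonnegative. The final matrix is the identity.

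To simulate one layer, apply these rounds to $(h,0)$ by Lemma 4. Then use one layer with the identity filter to close the last $n$ signals and apply $\sigma(\cdot+\theta)$ to the first $n$.

Take $\delta=c\varepsilon/N$ with $c$ small. By (1), the filter norms used for one layer have product at most $e^{Cm\delta}\le1+\varepsilon$. The number of steps per layer is $O(N^2/\varepsilon)$ if $s\ge4$, and $O((N/\varepsilon)^{10})$ otherwise. Lemma 3 turns the whole sequence into an eDCNN. $\square$

**Proof of Proposition 1.** The gradient of an eDCNN can jump only across hyperplanes normal to the gradient of some pre-activation on some linear region. Once the pooling scheme and the activation pattern are fixed, that gradient is a polynomial in the at most $(s+1)L$ filter entries.

There are countably many such choices. So the $N$-tuples of normal directions that can occur lie in countably many smooth images of open subsets of $\mathbb R^{(s+1)L}$. For shallow nets these tuples fill an open set of dimension $N(N-1)$. Hence $(s+1)L\ge N(N-1)$. $\square$

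To prove Theorem 2 we need two lemmas. For a filter with $\|w\|_{\rm op}\le1$, put
$$\eta(w)=\|w\|_1-\max_j|w_j|,\qquad \gamma(w)=1-\|w\|_2^2 .$$
The first quantity controls how fast information moves, and the second controls how much volume is lost. The trigonometric polynomial $g=1-|\widetilde w|^2$ is nonnegative on the unit circle and has mean $\gamma(w)$.

**Lemma 6.** *Let $w$ have length $s$. If $\|w\|_1=1$, then $\gamma(w)\ge\eta(w)$. If $\|w\|_{\rm op}=1$, then $\gamma(w)\ge c(s)\,\eta(w)^s$.*

*Proof.* The first claim follows from $\|w\|_2^2\le\|w\|_1\max_j|w_j|$.

For the second we may assume that $\gamma$ is small, since $\eta\le s$. The Fourier coefficients of $g$ have modulus at most $\gamma$, so $g\le(2s+1)\gamma$ and $\log|\widetilde w|=O(\gamma)$ on the circle. Write
$$\widetilde w(z)=c_1\prod_{i\le q}(z-\zeta_i)\prod_{i>q}(1-\bar\zeta_iz),\qquad|\zeta_i|<1,$$
with at most $s$ factors. On the circle,
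$$\log|\widetilde w(z)|=\log|c_1|-\operatorname{Re}\sum_{n\ge1}\frac{z^n}{n}\sum_i\bar\zeta_i^{\,n}.$$
Hence $|c_1|\le1$, and the first $s$ power sums of the $\zeta_i$ are $O(\gamma)$. By Newton's identities, all non-leading coefficients of $\prod_i(z-\zeta_i)$ are $O(\gamma)$. Therefore $|\zeta_i|^s=O(\gamma)$, and $\eta\le\sum_{j\ne q}|w_j|=O(\gamma^{1/s})$. $\square$

**Lemma 7.** *Let $w$ be supported on $S+1$ consecutive sites, with $\|w\|_{\rm op}\le1$. Let $T$ be the compression of convolution by $w$ to an interval of at most $d$ sites. If $k\ge\alpha d$ and $d\ge d_0(\alpha,S)$, then the product of the $k$ largest singular values of $T$ is at most $e^{-c\gamma(w)k}$, where $c=c(\alpha,S)>0$.*

*Proof.* We have
$$\|v\|^2-\|w*v\|^2=\frac1{2\pi}\int_0^{2\pi}g\,|\widetilde v|^2 .$$
If $v$ is supported on $n$ consecutive sites, this form is at least $c(n,S)\gamma\|v\|^2$. Indeed, it is positive when $g\ne0$ and $v\ne0$, and the nonnegative trigonometric polynomials of degree at most $S$ and mean $1$ form a compact set.

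Blocks separated by $S$ empty sites are orthogonal for this form. Keep blocks of $n$ sites separated by such gaps, with $n=n(\alpha,S)$ large. The vectors supported on these blocks form a subspace of codimension at most $\alpha d/2\le k/2$, on which $\|Tv\|^2\le(1-c\gamma)\|v\|^2$. Thus at most $k/2$ singular values exceed $(1-c\gamma)^{1/2}$, and none exceeds $1$. $\square$

**Proof of Theorem 2.** In this proof constants depend on $s$ and $\alpha$. Let $\kappa$ be $\kappa_1$ or $\kappa_2$. Definition 1 and the Lipschitz bound give $\kappa\ge\alpha/2$, so we may assume that $d$ is large.

*Step 1: normalization.* Divide each filter by the norm used in $\kappa$, and rescale the layers accordingly. Every filter then has $\|w\|_{\rm op}\le1$. Every neuron applies a 1-Lipschitz scalar function, which includes its bias. The output vector satisfies $\|a\|_2\le\kappa$.

Place all neurons on $\mathbb Z$, with the input on $1,\dots,d$. A neuron of a convolutional layer is placed on the site that it reads through a fixed tap of largest modulus. Pooling leaves the surviving neurons where they are, and counts as a layer with the identity filter. Sites without a neuron apply the zero function. Every layer now has the form
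$$v^\ell_j=\sigma^\ell_j\big((w^\ell*v^{\ell-1})_j\big),\qquad j\in\mathbb Z,\tag{2}$$
with $\sigma_j^\ell$ 1-Lipschitz. Here $w^\ell$ has its largest tap at $0$ and is dilated by the product $U$ of the preceding strides. Shifts and dilations do not change $\eta$, $\gamma$ or the norms. Write $\eta_\ell=\eta(w^\ell)$ and $\gamma_\ell=\gamma(w^\ell)$.

Put $U_0=\lceil4/\alpha\rceil$ and $S=sU_0$. Let $\ell_*$ be the first layer after which one of the following holds:

- (a) $\sum_{\ell\le\ell_*}\eta_\ell\ge d/(72S)$;
- (b) $U>U_0$;
- (c) the network ends.

Up to layer $\ell_*$, every filter is supported on $S+1$ consecutive sites containing $0$. Since each $\eta_\ell\le s$,
$$E:=\prod_{\ell\le\ell_*}(1+3\eta_\ell)\le Ce^{d/(24S)}.$$

*Step 2: locality.* Suppose two inputs differ only on a set $Z$, and by at most $\rho$ in each coordinate. By (2), the absolute differences $\Delta^\ell_j$ of their trajectories satisfy
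$$\Delta^\ell_j\le\Delta^{\ell-1}_j+\eta_\ell\max_{|i|\le S}\Delta^{\ell-1}_{j-i}.\tag{3}$$
By induction,
$$\Delta^\ell_j\le\rho E\,e^{-\operatorname{dist}(j,Z)/S},\qquad\ell\le\ell_*.\tag{4}$$

Write $v^\ell(x,y)$ for the trajectory of the input $(x,0,y)$, where $\|x\|,\|y\|\le\rho$. Let $\Omega=\mathbb Z\cap(-d/6,d/2]$. Define a truncated trajectory $\varphi^\ell(x)$ that starts from $(x,0,0)$, follows (2) on $\Omega$, and equals $v^\ell(0,0)$ outside $\Omega$.

Consider the sites outside $\Omega$ within distance $S$ of it. Applying (4) to the first block and to the last block shows that, on these sites,
$$|v^\ell_j(x,y)-v^\ell_j(0,0)|\le C\rho Ee^{-d/(6S)}.$$
On $\Omega$, the differences between $v^\ell(x,y)$ and $\varphi^\ell(x)$ start at zero and satisfy (3). They are therefore at most $C\rho E^2e^{-d/(6S)}$. Outside $\Omega$, compare $v^\ell(x,y)$ with $v^\ell(0,y)$ using (4). Together these estimates give
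$$\big\|v^{\ell_*}(x,y)-\mathbf 1_\Omega\,\varphi^{\ell_*}(x)-\mathbf 1_{\Omega^c}\,v^{\ell_*}(0,y)\big\|\le\rho\,\epsilon_d,\qquad \epsilon_d:=Ce^{-cd}.\tag{5}$$
If $\kappa\epsilon_d\ge\alpha/4$, the required bound follows, because $d^s/L^{s-1}\le d$. Assume from now on that $\kappa\epsilon_d<\alpha/4$.

*Step 3: the first block keeps some volume.* For $u\in\mathbb B$, put $\Phi(u)=\mathbf 1_\Omega\,\varphi^{\ell_*}(\xi(u))$ in cases (a) and (b). In case (c), let $\Phi(u)$ be the inner product of this vector with $a/\kappa$.

The rest of the network is $\kappa$-Lipschitz, and in case (c) it is the linear functional $a$. So in every case (5) gives
$$|F(\xi(u),0,y)-F(\xi(u'),0,y)|<\kappa\|\Phi(u)-\Phi(u')\|+\alpha\rho/2 .$$
With $\delta=\alpha\rho/(2\kappa)$, Definition 1 yields
$$\|\Phi(u)-\Phi(u')\|\le\delta\ \Longrightarrow\ \|u-u'\|<\rho/4.\tag{6}$$

Choose a maximal set of points $u_i\in\mathbb B$ whose images are $\delta/8$-separated. By (6), the map $\Phi(u_i)\mapsto u_i$ has Lipschitz constant at most $2\rho/\delta=4\kappa/\alpha$. By Kirszbraun's theorem [17], it extends to a map $\Psi$ into $\mathbb R^k$ with the same constant. Maximality and (6) give
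$$\|\Psi(\Phi(u))-u\|\le\rho/2,\qquad u\in\mathbb B.$$

For $\|u_0\|\le\rho/2$, the continuous map $u\mapsto u_0+u-\Psi(\Phi(u))$ sends $\mathbb B$ into itself, so it has a fixed point by Brouwer's theorem. Hence $\Psi(\Phi(\mathbb B))$ contains the ball of radius $\rho/2$. In terms of $k$-dimensional Hausdorff measure,
$$\mathcal H^k(\Phi(\mathbb B))\ge\Big(\frac{\alpha}{8\kappa}\Big)^k\mathcal H^k(\mathbb B).\tag{7}$$
In case (b), $\Phi$ takes values in a space of dimension at most $d/U_0+1<k$. In case (c) it is scalar. Both contradict (7), so case (a) holds.

*Step 4: the filters destroy volume.* On $\Omega$, each layer of the truncated trajectory is an affine map, with linear part as in Lemma 7, followed by a 1-Lipschitz map. By the area formula [17], a linear map multiplies the $\mathcal H^k$-measure of a Lipschitz image of $\mathbb B$ by at most the product of its $k$ largest singular values. A 1-Lipschitz map does not increase this measure. Thus
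$$\mathcal H^k(\Phi(\mathbb B))\le\exp\Big(-ck\sum_{\ell\le\ell_*}\gamma_\ell\Big)\mathcal H^k(\mathbb B).$$
Together with (7), this gives $\kappa\ge\frac\alpha8\exp\big(c\sum_{\ell\le\ell_*}\gamma_\ell\big)$.

For $\kappa_1$, Lemma 6 and (a) give $\sum\gamma_\ell\ge cd$. For $\kappa_2$, at most $L$ of the $\eta_\ell$ are nonzero, so Lemma 6 and Hölder's inequality give
$$\sum\gamma_\ell\ge c\sum\eta_\ell^s\ge c\,\frac{(\sum\eta_\ell)^s}{L^{s-1}}\ge c\,\frac{d^s}{L^{s-1}}.\qquad\square$$

The remaining proofs use Kashin's theorem [18]: there is an absolute constant $c_K\in(0,1]$ such that every $\mathbb R^n$ has a subspace $\mathcal E_n$ of dimension $\lceil n/2\rceil$ on which $\|u\|_1\ge c_K\sqrt n\,\|u\|_2$.

They also use the function $h(p,q)=n^{-1/2}\sum_{j=1}^n\sigma(p_j-q_j)$. Since $h(p,p)=0$ and $h(p,p')+h(p',p)=n^{-1/2}\|p-p'\|_1$,
$$\max_{q\in\{p,p'\}}|h(p,q)-h(p',q)|\ge\frac{\|p-p'\|_1}{2\sqrt n}.\tag{8}$$

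**Proof of Lemma 2.** The matrices $A$ and $B$ have right inverses $A^+$ and $B^+$ of norm at most $1/\beta$. Let $\mathbb B$ be the unit ball of $\mathcal E_n$, and put $\xi(u)=\beta A^+u$. For $q\in\mathbb B$, the vector $y=-\beta B^+q$ has norm at most $1$, and $F(\xi(u),0,y)=\beta h(u,q)$. By (8), Definition 1 holds with $\rho=1$ and $\alpha=\beta c_K/8$. $\square$

**Proof of Proposition 2.** Put $t=d/L$, so that $Lt^s\le1/200$. In every layer use the filter
$$\widetilde w(z)=(z-t)\big(1+tz+\dots+(tz)^{s-1}\big)=\frac{z-t}{1-tz}\,(1-t^sz^s).$$
Then $\|w\|_{\rm op}^L\le(1+t^s)^L\le2$. Let $u$ be the $L$-fold convolution of $w$, and let $b$ be the sequence with $\widetilde b(z)=\big(\frac{z-t}{1-tz}\big)^L$. We have $|\widetilde b|=1$ on the circle, and $\|u-b\|_2\le(1+t^s)^L-1\le1/100$.

The argument of $\widetilde b(e^{i\theta})$ has derivative $L(1+2t\cos\theta+O(t^2))$, and $t\to0$ as $d\to\infty$. By Parseval's identity, for fixed $\tau\in\mathbb R$,
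$$\sum_jb_j^2\,e^{i\tau(j-L)/(2d)}\longrightarrow\frac1{2\pi}\int_0^{2\pi}e^{i\tau\cos\theta}\,d\theta .$$
So under the weights $b_j^2$, the law of $(j-L)/(2d)$ tends to the arcsine law, whose density on $(-1,1)$ is at least $1/\pi$. For large $d$, every window of $d/3$ consecutive entries of $u$ within $[L-d,L+d]$ therefore has norm at least $1/5$.

Consider the $d\times d$ matrix $(u_{L+j-i})_{j,i}$, and let $A$ and $B$ consist of its first and last $d/3$ columns. Both have norm at most $2$, and all their rows have norm at least $1/5$.

The restricted invertibility theorem [19] says that a matrix with these two properties has a fixed positive fraction of its rows forming a submatrix $M$ with $MM^T\succeq cI$, where the fraction and $c$ are absolute. Apply it to $A$, and then to the selected rows of $B$. This gives a set $\mathcal R$ of at least $cd$ rows that works for both.

By Lemma 2, the function $x\mapsto|\mathcal R|^{-1/2}\sum_{j\in\mathcal R}\sigma((u*x)_{L+j})$ is $\alpha$-nonlocal for an absolute $\alpha$. With the offsets from the proof of Lemma 3, an eDCNN with $\kappa_2\le2$ computes it on the bounded set of inputs used in Definition 1. $\square$

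**Proof of Theorem 3.** *Lower bounds.* Put $n=d/6$ and $\rho=c_K\sqrt n/4$, and let $\mathbb B$ be the ball of radius $\rho$ in $\mathcal E_n$. Let $\xi(u)$ be $u$ truncated coordinatewise to $[-1,1]$ and placed on the even sites of a block.

Since $(|t|-1)_+\le t^2/4$, truncation moves $u$ by at most $\rho^2/4$ in the $\ell^1$ norm. If $\|u-u'\|_2\ge\rho/4$, then $\|u-u'\|_1\ge\rho^2$, and hence $\|\xi(u)-\xi(u')\|_1\ge\rho^2/2$. By (8), one of the choices $y=\xi(u)$ and $y=\xi(u')$ gives
$$|f_d(\xi(u),0,y)-f_d(\xi(u'),0,y)|\ge\frac{\rho^2}{4\sqrt n}=\frac{c_K\rho}{16}.$$
All these inputs lie in $\mathbb I^d$. Define $c_0$ by $c_0\sqrt d=c_K\rho/64$. Every $F$ within $c_0\sqrt d$ of $f_d$ is then $(c_K/32)$-nonlocal, and Theorem 2 applies.

*Upper bounds.* Use one layer to close the odd sites, leaving $d/2$ values on the even sites. Put $T=\lfloor2(L-2)/d\rfloor$, so that $T\ge\max\{3,L/d\}$.

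To exchange two neighboring values, open the site between them, apply $T$ steps with $H_1$ and parameter $t$, and close the site in the last step. In the basis $e_1,e_2,e_3$ of these three sites, this fixes $e_1+e_3$ and multiplies $e_1-e_3$ by
$$\operatorname{Re}\,(1+i\sqrt2\,t)^T .$$
This multiplier equals $1$ at $t=0$ and is at most $-1$ when $\sqrt2\,t=\tan(\pi/T)$. So it equals $-1$ for some $t=O(1/T)$, and the exchange is then exact. Disjoint exchanges can run simultaneously and leave the other values unchanged.

By odd-even transposition sorting [20], $d/2$ stages of disjoint exchanges realize any permutation of the $d/2$ values. Use them to place each $x_{2i+2d/3}$ two sites to the right of $x_{2i}$. A last layer with the filter $H_1$, which has norm $2$ in both senses, produces the values $\sigma(x_{2i}-x_{2i+2d/3})$.

By Lemma 3, this is an eDCNN of depth $dT/2+2\le L$ that equals $f_d$ on $\mathbb I^d$. By (1),
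$$\kappa_2\le2e^{dTt^2}\le2e^{Cd^2/L},\qquad\kappa_1\le2\sqrt d\,(1+2t)^{dT/2}\le e^{Cd}.\qquad\square$$
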